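# A Sharp Quadratic Law for Activation Switches of Single-Neuron ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A single ReLU neuron trained by gradient flow on the square loss selects its support vectors by deactivating and reactivating training data. Lee, Sim and Ye (2022) observed that reactivation from small initialization is absent in dimension two and possible in dimension three. Here we ask how often it can happen. For $n$ data with positive labels, we show that there are only $O(n^2)$ switches from almost every initialization in the unit ball, provided the labels and input norms are of constant order. The bound does not depend on the dimension or on the conditioning of the data. We then show that it is attained up to a constant factor on nonnegative inputs. Finally, we construct data in dimension three with $n^{2-o(1)}$ switches, on which the norm of the weight also rises and falls $n^{2-o(1)}$ times. Thus the exponent two is exact in every dimension $d\ge3$.

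## 1 Introduction

Much recent work on the generalization of ReLU networks asks which solution gradient methods select. For regression this is difficult even with one neuron, where no nontrivial regularizer describes the selected solution (Vardi and Shamir, 2021). One therefore has to follow the trajectory, and in particular the changes of its activation pattern.

Accordingly, many analyses use data on which the pattern soon stops changing. Boursier et al. (2022) treat orthogonal inputs. Chistikov et al. (2023) treat inputs that are strongly correlated with a teacher neuron. Lai et al. (2026) show that the pattern stabilizes quickly on high-dimensional random data.

Lee, Sim and Ye (2022) consider arbitrary nonnegative inputs with positive labels. They view training as a sequence of linear regressions, one for each partition of parameter space that the flow visits. The data that are activated at the limit are called *support vectors*. For $d=2$ and infinitesimal initialization, their *No revisit lemma* states that a deactivated point never returns, and they argue that the norm of the weight increases. For $d=3$ they exhibit one reactivation numerically. They also note that the flow of a *linear* neuron crosses a hyperplane at most $d$ times. This leaves a natural question:

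> How many times can a ReLU neuron revise its set of activated data before it settles on its support vectors?

Counting partitions does not answer it, since there can be $2^n$ of them and they can be revisited. Related problems suggest a large answer. The active sets along the regularization paths of support vector machines and of the Lasso can change exponentially often (Gärtner et al., 2012; Mairal and Yu, 2012). Continuous Hopfield networks can simulate polynomial-space computations although their energy decreases (Šíma and Orponen, 2003). In the other direction, a recent theorem shows that a gradient trajectory of a $C^1$ potential definable in an o-minimal structure meets each definable set in finitely many intervals (arXiv:2612.33902). That statement gives no count, and our loss is not $C^1$. To our knowledge, neither a dimension-free polynomial upper bound nor a superlinear lower bound has been published in our setting.

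We answer the question for data whose labels and input norms are of constant order. Our contributions are the following.

- We find a nonnegative quantity that never increases along the flow and drops by a definite amount at each switch. It gives $O(n^2)$ switches in every dimension (Theorem 3.2 and Corollary 3.3).
- We show that this order is exact. A constant fraction of the data can each be reactivated $\Omega(n)$ times (Theorem 4.1).
- We show that $n^{2-o(1)}$ switches occur already for $d=3$, one dimension above the No revisit lemma (Theorem 4.2).
- We determine how often the norm increasing property can fail. For each fixed $d\ge3$, the largest number of peaks of the norm is $n^{2-o(1)}$ (Corollary 4.4).

Appendix A develops a tool used in both constructions, and Appendix B contains the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[t]_+=\max\{t,0\}$. Inequalities between vectors are coordinatewise, and $e_1=(1,0)$.

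**Gradient flows of single-neuron ReLU networks.** For data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le n$, let
$$L(w)=\frac12\sum_{i=1}^n\big([w^Tx_i]_+-y_i\big)^2,\qquad \nabla L(w):=H(w)w-q(w),$$
where
$$H(w)=\sum_{i:\,w^Tx_i>0}x_ix_i^T,\qquad q(w)=\sum_{i:\,w^Tx_i>0}y_ix_i .$$
A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ with $w(0)=w_0$ and $\dot w=-\nabla L(w)$ almost everywhere. Along it, $\frac{d}{dt}L(w)=-\|\dot w\|^2$ almost everywhere.

The point $x_i$ is *activated* when its pre-activation $w^Tx_i$ is positive. Its *activation boundary* is the hyperplane $w^Tx_i=0$. The *partitions* are the open cells cut out by these hyperplanes.

**Switches and peaks.** Let $N_i$ be the supremum of all $k$ for which the activation of $x_i$ alternates along some times $t_0<\dots<t_k$. The number of *switches* is $N=\sum_iN_i$.

A *peak* of the norm is a time interval $[t,t'']$ that contains a time $t'$ with $\|w(t')\|>\max\{\|w(t)\|,\|w(t'')\|\}$. We always count pairwise disjoint peaks.

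**Training data set.** We use the following assumptions.

- **A1** Each $x_i$ is nonzero and $x_i\ge0$.
- **A2** Each $y_i$ is positive.
- **A3** The inputs span $\mathbb R^d$.
- **A4** All $\|x_i\|$ and all $y_i$ lie in $[1/R,R]$.

The first three are those of Lee et al. (2022). Assumption A4 fixes the scale of each sample and says nothing about the angles between inputs. Our upper bounds need neither A1 nor A3. Our constructions satisfy all four assumptions with $R=4$.

## 3 Switches and the budget of single-neuron ReLU networks

The loss itself cannot count switches, because two switches may be separated by an arbitrarily small decrease of $L$. We use the speed of the flow as well. Put $\lambda=\lambda_{\max}(\sum_ix_ix_i^T)$ and define the *budget*
$$E(w):=2\lambda L(w)-\|\nabla L(w)\|^2 .$$

**Lemma 3.1 (Budget lemma).** *Assume A2 and $x_i\ne0$ for all $i$.*

1. *$E\ge0$ everywhere.*
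2. *$E$ does not increase along a gradient flow inside a partition.*
3. *When a flow passes from one partition to the next through a point that lies on only one of the hyperplanes, $E$ drops by at least $\sum y_i^2\|x_i\|^2$. The sum runs over the data that have this activation boundary.*

The reason for the third statement is that both activation and deactivation push the flow further across the boundary. The same sign underlies the *Not on boundary lemma* of Lee et al. (2022). The resulting increase of speed is a time-reversed form of the classical decrease of speed along subgradient flows of convex functions (Brézis, 1973). The budget combines it with the fact that only the curvature $H(w)$ can slow the flow down, and that slowing down costs loss.

**Theorem 3.2 (Switching inequality).** *Assume A2 and $x_i\neq0$ for all $i$. For Lebesgue-almost every $w_0$, the gradient flow exists, is unique, and satisfies*
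$$\sum_{i=1}^nN_i\,y_i^2\|x_i\|^2\ \le\ 2\lambda L(w_0)-\|\nabla L(w_0)\|^2 .\tag{1}$$

The smallest eigenvalue of the data does not appear in (1). Training may take arbitrarily long, and the weight may travel arbitrarily far, while the bound stays the same.

**Corollary 3.3 (Quadratic upper bound).** *Assume A2 and A4. For almost every $w_0$ with $\|w_0\|\le1$,*
$$N\le R^6\lambda n\le R^8n^2,$$
*and the norm has at most $2d(N+1)$ peaks.*

For example, suppose that all inputs have unit norm and all labels equal one. Then training consists of at most $n^2+1$ consecutive linear regression flows, in any dimension.

## 4 Gradient flows with many switches

We call $w_0$ a *small positive initialization* if $w_0>0$ and $\|w_0\|\le1$. This includes initializations of arbitrarily small norm. All data satisfying A1 are activated at such a point.

### 4.1 Quadratic growth is attained

**Theorem 4.1 (Quadratic lower bound).** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there is a data set of at most $n$ points, in dimension at most $n$, that satisfies A1–A4 with $R=4$. Along every gradient flow from a small positive initialization, at least $cn$ of its points switch at least $cn$ times each.*

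The construction starts from a curved valley of the loss that is crossed by $\Omega(n)$ activation boundaries. The labels are tuned so that the concave kinks cancel the convex curvature along this valley. A constant number of further data then suffices to push the weight from one end to the other. We add $\Omega(n)$ such groups, each with its own slowly moving coordinates, so that they act one after another.

### 4.2 Special case: $d=3$

The previous construction uses new coordinates for every round trip. The next theorem shows that three coordinates are nearly as powerful.

**Theorem 4.2 (Nearly quadratic growth for $d=3$).** *Fix $d\ge3$ and $\theta<2$. For every sufficiently large $n$, there is a data set of at most $n$ points in $\mathbb R^d$ that satisfies A1–A4 with $R=4$. Every gradient flow on it from a small positive initialization has at least $n^\theta$ switches, and its norm has at least $n^\theta$ peaks.*

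Here the valley is two-dimensional, and we draw a self-similar maze on it. The maze must have a very long descent path and bounded second derivatives. It must also be well approximated with few Fourier frequencies, since each frequency needs its own data.

A *zigzag of size $h$* of a plane curve $\zeta$ is a triple of times $t<t'<t''$ such that both $\zeta(t')-\zeta(t)$ and $\zeta(t')-\zeta(t'')$ lie within $h/100$ of $he_1$.

**Lemma 4.3 (Maze lemma).** *There is an absolute constant $C_0\ge1$ with the following property. Let $b$ be a sufficiently large multiple of $100$, and let $\kappa=1/(600C_0b)$. There is a smooth $\mathbb Z^2$-periodic function $G$ with $\|\nabla G\|\le C_0$, vanishing within distance $1/20$ of the lines of the integer grid, such that the functions*
$$F_m(\zeta)=-\zeta_1+\sum_{l=0}^{m-1}(\kappa/b)^l\,G(b^l\zeta),\qquad m\ge1,$$
*behave as follows. Let an absolutely continuous curve start with $\zeta_1=0$ and $|\zeta_2-\frac12|\le\frac1{2b}$. Suppose that, for as long as it stays in some neighborhood of $[0,1]^2$, it satisfies*
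$$\|\dot\zeta+\nabla F_m(\zeta)\|\le\kappa^2\big(\|\nabla F_m(\zeta)\|+\kappa^m\big)\quad\text{almost everywhere.}\tag{2}$$
*Then it reaches $\zeta_1=1$ with $|\zeta_2-\frac12|\le\frac1{2b}$ in finite time, without leaving the square. On the way it makes at least $(b^2/500)^{m-1}$ zigzags of size $b^{1-m}/5$, in disjoint time intervals.*

The idea of threading a path through many scaled copies of itself, with almost no gradient along it, is due to Whitney (1935). Lemma 4.3 requires two further features. The copies are repeated periodically, also where they are not wanted, which keeps the spectrum sparse. In addition, every approximate descent curve has to follow the path.

Combining the theorems gives the answer to our question.

**Corollary 4.4.** *Consider data sets of at most $n$ points that satisfy A1–A4 with $R=4$, and small positive initializations outside a null set. The worst-case number of switches over all dimensions is $\Theta(n^2)$. For each fixed $d\ge3$, the worst-case numbers of switches and of peaks both lie between $n^{2-o(1)}$ and $O(n^2)$.*

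## 5 Conclusion and future work

We studied how often a single ReLU neuron changes its activated data during training. First, a budget built from the loss and the speed bounds the number of switches by $O(n^2)$ for normalized data, in any dimension. Second, this order is attained on nonnegative inputs from small initialization. Third, the exponent is already attained for $d=3$, both for switches and for peaks of the norm.

**Limitations.** We do not know whether the $o(1)$ in Corollary 4.4 can be removed in a fixed dimension. Our examples are highly ill-conditioned, and the three-dimensional ones require very large $n$, so they do not describe typical data. Inequality (1) uses positive labels and continuous time, and it weakens when some $y_i\|x_i\|$ is small. Extending it to labels of both signs or to hidden layers would need a new idea, since the loss can then have convex kinks.

# Appendix

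## A Pencils of data

Both constructions use coordinates $(\beta,u)$, where $\beta$ is a scalar and $u$ lies in $\mathbb R$ or $\mathbb R^2$. We specify data by their pre-activations and labels, and give the actual inputs later.

A *profile* is a $C^{1,1}$ function $f:\mathbb R\to\mathbb R$ that is affine on $(-\infty,\frac12]$, vanishes on $[2,\infty)$, and has $|f''|\le1/100$. Let $\mathcal A$ be a finite set of vectors $\alpha$ with $\|\alpha\|\ge1$, each with a profile $f_\alpha$. Put
$$y_\alpha(a)=\tfrac13+a^{-3}f_\alpha''(1/a)\in[\tfrac14,\tfrac12],\qquad 0<a\le2 .$$
For an integer $M$ and an even integer $K$, let $a_j=2j/M$ and take the following data.

- For each $\alpha\in\mathcal A$, a *pencil* of $M$ points. The $j$-th has pre-activation $\beta-a_j\alpha^Tu$, and its label is the mean of $y_\alpha$ over $[a_{j-1},a_j]$.
- $KM/2$ *anchors*, with pre-activation $\beta$ and label $1$.

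Let $\hat\ell$ be their loss multiplied by $2/M$. For $\beta>0$, its continuous counterpart is
$$\ell(\beta,u)=\frac K2(\beta-1)^2+\frac12\sum_{\alpha}\int_0^2\big([\beta-a\alpha^Tu]_+-y_\alpha(a)\big)^2\,da .$$
Define the following functions of a point $z$ in $u$-space:
$$S=\sum_\alpha\int_0^2[1-a\alpha^Tz]_+^2\,da,\qquad W=\sum_\alpha\Big(\tfrac13[1-2\alpha^Tz]_+^2-f_\alpha(\alpha^Tz)\Big),$$
$$\rho=\sqrt{1+S/K},\qquad \Delta=K\rho-K-\frac S2=-\frac{S^2}{2K(1+\rho)^2},\qquad U=\frac{\Delta+W}{\rho}.$$
The functions $S,\rho,\Delta$ do not depend on the profiles. Where all $\alpha^Tz\ge\frac12$, we have $S=\sum_\alpha1/(3\alpha^Tz)$. The next lemma shows that $U$ acts as the potential once $\beta$ has relaxed.

**Lemma A.1.** *Let $\Omega=\{0<\beta\le2,\ \|u\|\le2\}$ and $\Lambda=C_1\sum_\alpha\|\alpha\|^2$, where $C_1$ is a sufficiently large absolute constant.*

1. *On $\Omega$ we have $\|\nabla\hat\ell-\nabla\ell\|\le\Lambda/M$. The contributions of the pencils to $\nabla\hat\ell$ and to $\nabla\ell$ have norm at most $\Lambda$. The latter is $\Lambda$-Lipschitz on $\Omega\cap\{\beta\ge\frac12\}$.*
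2. *$\nabla_u\ell(1,u)=\nabla W(u)$.*
3. *With $S,\rho,U$ and their gradients evaluated at $z=u/\beta$,*
$$\Big(\mathrm{Id}-\frac{\nabla S\,z^T}{2(K+S)}\Big)\nabla_u\ell=\rho\,\nabla U+\frac{\nabla S}{2(K+S)}\,\partial_\beta\ell .\tag{3}$$

*Proof.* 1. Put $s=\alpha^Tu$, so $|s|\le2\|\alpha\|$. One pencil contributes to $\nabla\ell$ the integral over $a\in[0,2]$ of
$$\big([\beta-as]_+-y_\alpha(a)\mathbf 1_{\{\beta>as\}}\big)\,(1,-a\alpha).$$
The part without $y_\alpha$ is bounded and Lipschitz in $a$, with constants $O(\|\alpha\|^2)$. In the other part, the indicator is constant on all but at most one interval $(a_{j-1},a_j]$, and the labels are averages of $y_\alpha$. This gives the bounds on the error and on the norms. The set where the indicator equals one is an interval starting at $0$. Its length is $\min\{2,\beta/s\}$ for $s>0$ and $2$ otherwise. This length is Lipschitz in $(\beta,s)$ for $\beta\ge\frac12$, which gives the last claim.

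2. Direct integration gives
$$\tfrac13\int_0^2[1-as]_+\,da=\tfrac12\int_0^2[1-as]_+^2\,da-\tfrac13[1-2s]_+^2 .$$
The substitution $t=1/a$ gives
$$\int_0^2a^{-3}f''(1/a)[1-as]_+\,da=\int f''(t)[t-s]_+\,dt=f(s).$$
Hence $\ell=\frac12\beta^2A(z)-\beta B(z)+\text{const}$, with $A=K+S$ and $B=K+S/2-W$. Therefore
$$\nabla_u\ell=\tfrac12\beta\nabla A-\nabla B,\qquad \partial_\beta\ell=\beta A-B-z^T\nabla_u\ell .$$
Setting $\beta=1$ in the first formula proves the statement.

3. We have $B=\rho(K-U)$ and $\nabla\rho/\rho=\nabla A/(2A)$. Thus $\nabla_u\ell=(\beta A-B)\nabla A/(2A)+\rho\nabla U$. Now substitute $\beta A-B=\partial_\beta\ell+z^T\nabla_u\ell$. ∎

## B Proofs of Lemmas and Theorems

### B.1 Switches and the budget

**Proof of Lemma 3.1.** 1. Write $\nabla L=\sum_ir_ix_i$, where $r_i=\mathbf 1_{\{w^Tx_i>0\}}(w^Tx_i-y_i)$. Then $\|\nabla L\|^2\le\lambda\sum_ir_i^2\le2\lambda L$.

2. Inside a partition, $v=\dot w$ satisfies $\dot v=-Hv$. Hence $\dot E=-2\lambda\|v\|^2+2v^THv\le0$.

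3. Let $e$ be the unit normal of the boundary that points into the new partition. Let $v^-$ and $v^+$ be the velocities just before and just after the crossing, so $e^Tv^-\ge0$. Each point with this boundary has $x_i=\pm\|x_i\|e$. With the plus sign it becomes activated, and $y_ix_i$ is added to the velocity. With the minus sign it becomes deactivated, and $y_ix_i$ is subtracted. In both cases the change is $y_i\|x_i\|e$. Therefore $v^+=v^-+ce$ with $c=\sum y_i\|x_i\|$, and
$$\|v^+\|^2-\|v^-\|^2=2c\,e^Tv^-+c^2\ge\sum y_i^2\|x_i\|^2 .$$
Since $L$ is continuous, the claim follows. ∎

**Proof of Theorem 3.2.** For a partition $P$, let $v_P$ be the affine vector field that equals $-\nabla L$ on $P$. Let $Z$ be the union of the following sets:

- all intersections of two distinct activation boundaries;
- for each $P$ and each boundary $e^\perp$ on which $e^Tv_P$ is not identically zero, the zero set of $e^Tv_P$ in $e^\perp$.

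Then $Z$ is a finite union of affine subspaces of dimension at most $d-2$. We first show that solutions from almost every initial point avoid $Z$.

The map $w\mapsto H(w)w=\sum_i[w^Tx_i]_+x_i$ is $\lambda$-Lipschitz. By A2, $(q(w)-q(\tilde w))^T(w-\tilde w)\ge0$. So any two solutions satisfy $\frac d{dt}\|w-\tilde w\|^2\ge-2\lambda\|w-\tilde w\|^2$ for as long as both are defined. Solutions that start in the ball of radius $k$ have speed at most some $C_k$, because $\|\nabla L\|^2\le2\lambda L$ and $L$ decreases. For two such solutions and $t\le\tilde t\le k$, we obtain
$$\|w(0)-\tilde w(0)\|\le \exp(\lambda k)\big(\|w(t)-\tilde w(\tilde t)\|+C_k|t-\tilde t|\big).$$
Hence the initial points of those that meet $Z$ by time $k$ form a Lipschitz image of a subset of $[0,k]\times Z$. This image has dimension at most $d-1$, so it is a null set. Discard these sets for all integers $k$, together with the activation boundaries.

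From any remaining $w_0$, the solution follows $v_P$ until it first meets a boundary $e^\perp$, where $e$ points out of $P$. The meeting point is not in $Z$. If $e^Tv_P$ vanished identically on $e^\perp$, then $e^Tw$ would solve a homogeneous linear equation and could not reach zero. So $e^Tv^->0$.

The computation in Lemma 3.1 shows that $-e^T\nabla L$ is then bounded below by a positive constant near the meeting point, on both sides of the boundary and on the boundary itself. The solution therefore crosses immediately and continues uniquely, and the argument repeats.

Each crossing lowers $E\ge0$ by at least $\min_iy_i^2\|x_i\|^2$. So there are finitely many crossings, and the solution exists for all time. Summing the drops of $E$ gives (1). ∎

**Proof of Corollary 3.3.** Both $[w_0^Tx_i]_+$ and $y_i$ lie in $[0,R]$, so $2L(w_0)\le R^2n$. Also $\lambda\le R^2n$ and $y_i^2\|x_i\|^2\ge R^{-4}$. The bound on $N$ follows from (1).

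Between consecutive switches, $q$ lies in the range of $H$. Hence $w(t)$ is a constant vector plus at most $d$ mutually orthogonal, exponentially decaying terms. So $\frac d{dt}\|w\|^2$ is a linear combination of at most $2d$ real exponentials. By repeated use of Rolle's theorem, it either vanishes identically or has at most $2d-1$ zeros. Thus $[0,\infty)$ splits into at most $2d(N+1)$ intervals on which the norm is monotone. Each peak has an endpoint of one of these intervals in its interior. ∎

### B.2 Quadratic growth is attained

**Proof of Theorem 4.1.** The construction uses absolute constants $C_2$ and $k\in\mathbb N$, which are specified in Step 4. Given these, we take $K$ large, then $c_0>0$ small, and then let the even integer $M$ tend to infinity. Put $m=\lfloor c_0M\rfloor$ and $\sigma=C_2/M$.

*Step 1: the data.* Let $u$ be a scalar, $\mathcal A=\{1\}$ and $I=[0.95,1.05]$. Fix a smooth profile $\psi$ with $|\psi''|\le1/200$ that vanishes on $I$, is convex on $(-\infty,\frac32]$, and is positive on $(-\infty,\frac32]\setminus I$. Fix a smooth cutoff $\chi$ that is supported in $(\frac12,2)$ and equals one on $[\frac34,\frac54]$. Take the anchors and the pencil with profile
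$$f(z)=-\psi(z)+\chi(z)\big(\Delta(z)-\sigma z\rho(z)\big).$$
The second term is $O(1/K+\sigma)$ in $C^2$, so $f$ is a profile. For the same reason, $W$ is $C^1$-close to $V=\frac13[1-2z]_+^2+\psi$.

On $[\frac34,\frac54]$ we have $U=\sigma z+\psi/\rho$. There $\psi\le|\psi'|$ by convexity, and $|\rho'|<\rho$. Hence, on this interval,
$$U'(z)\ge\sigma\ \text{ if } z\ge0.95,\qquad U'(z)\le\sigma\ \text{ if } z\le1.05 .\tag{4}$$

Introduce further coordinates $\gamma,g_1,\dots,g_{2m}$, and add the following data for $1\le j\le m$.

| Data | Copies | Pre-activation | Label |
|---|---|---|---|
| anchors for $\gamma$ | $M/2$ in total | $\gamma$ | $1/2$ |
| $X_j$ | $k$ | $\gamma+g_{2j-1}$ | $1$ |
| $Y_j$ | $k$ | $\gamma-2u+8g_{2j-1}+g_{2j}$ | $1$ |

The weight vector is
$$w=(\beta,\,-u,\,\gamma,\,g_1/\varepsilon_1,\dots,g_{2m}/\varepsilon_{2m}),$$
where $0<\varepsilon_i\le1/8$ are chosen in Step 3. This determines the inputs. They are nonnegative, have norms in $[1,3]$, and span $\mathbb R^{2m+3}$. There are at most $KM$ data, and $2L(w_0)\le9KM$.

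For a data point $X$, let $r(X)$ be its pre-activation minus its label if it is activated, and zero otherwise. Put
$$R_{2j-1}=r(X_j)+8r(Y_j),\qquad R_{2j}=r(Y_j),\qquad \Phi=\frac{4k}M\sum_jr(Y_j).$$
Rescale time so that the flow descends $(2/M)L$. While $\gamma>0$, it reads
$$\dot\beta=-\partial_\beta\hat\ell,\qquad \dot u=-\partial_u\hat\ell+\Phi,\qquad \dot g_i=-\varepsilon_i^2\,\frac{2k}M\,R_i,$$
$$\dot\gamma=\frac12-\gamma-\frac{2k}M\sum_j\big(r(X_j)+r(Y_j)\big).$$

*Step 2: confinement.* By the decrease of $L$ and the Cauchy–Schwarz inequality,
$$k\sum_j\big(|r(X_j)|+|r(Y_j)|\big)\le\sqrt{2km\cdot9KM}.$$
So $\Phi$ and the last term of $\dot\gamma$ are $O(\sqrt{kKc_0})$ at all times.

Initially $\beta,\gamma\in(0,1]$ and $u\in[-1,0)$. In Lemma A.1, $\Lambda$ is now an absolute constant, so $\dot\beta=-K(\beta-1)+O(1)$ on $\Omega$. After time $(\log K)/K$ we have $\beta=1+O(1/K)$, and $u$ has moved by $O((\log K)/K)$. From then on,
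$$\dot u=-V'(u)+O\big(1/K+1/M+\sqrt{kKc_0}\big).$$
Since $V'<0$ on $[-2,0.95)$ and $V'>0$ on $(1.05,1.5]$, the flow stays in $\Omega$. Moreover, there is a time $T_0$ such that
$$u\in[0.9,1.1],\qquad|\beta-1|\le0.01,\qquad|\gamma-\tfrac12|\le0.01\qquad\text{for all }t\ge T_0.\tag{5}$$
The time $T_0$ does not depend on the flow or on the $\varepsilon_i$. By (5), $z=u/\beta$ stays in $[\frac34,\frac54]$.

*Step 3: separated time scales.* Let $\eta=1/(10^4km)$. All $R_i$ are bounded independently of the $\varepsilon$'s, and the decrease of $L$ gives
$$\int_0^\infty\Big(\dot\beta^2+\dot u^2+\sum_i\varepsilon_i^2(2k/M)^2R_i^2\Big)dt\le9K .$$
For $i=1,\dots,2m$ in turn, we make two choices.

First choose $\varepsilon_i$ so small that $|g_i|\le\eta$ on $[0,T_{i-1}]$. This is possible because $|g_i(0)|\le\varepsilon_i$ and $\dot g_i/\varepsilon_i^2$ is bounded. Then choose $T_i$ so large that the integral bound forces a time $t_i\in(T_{i-1},T_i)$ at which
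$$|\partial_\beta\hat\ell|\le1/M,\qquad|\partial_u\hat\ell-\Phi|\le1/M,\qquad|R_1|,\dots,|R_i|\le\eta .\tag{6}$$
The numbers $\varepsilon_i$ and $T_i$ depend neither on the flow nor on the later choices.

Consider the time $t_i$. If $2j\le i$, then $|r(Y_j)|\le\eta$ by (6). If $2j-1>i$, then the pre-activation of $Y_j$ is at most $0.51-1.8+9\eta<0$, so $r(Y_j)=0$. For even $i$ this covers every $j$, and $|\Phi(t_i)|\le1/M$.

Now let $i=2j-1$. On $[T_0,T_i]$ we have $|g_{2j}|\le\eta$. Whenever $g_i\in[-2\eta,0]$ in this period, $Y_j$ is deactivated and $r(X_j)<0$, so $g_i$ increases. Hence $g_i(t_i)\ge-\eta$, and $X_j$ is activated at $t_i$.

If $Y_j$ were deactivated at $t_i$, then (6) would give $g_i\ge0.49-\eta$. By (5), the pre-activation of $Y_j$ would then be positive, a contradiction. So both points are activated, and
$$65\,r(Y_j)=8R_i+\big(r(Y_j)-8r(X_j)\big)=8R_i+7-7\gamma-2u+g_{2j}\ge1.2 .$$
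It follows that $\Phi(t_i)\ge k/(20M)$ for odd $i$.

*Step 4: counting.* By (3), (6) and Lemma A.1(1), at each $t_i$ we have
$$U'(z)=\big(1+O(1/K)\big)\Phi+O(1/M),$$
with implied constants that do not depend on $k$ or $C_2$. So there is an absolute integer $C_3$ such that $U'\le C_3/M$ for even $i$, and $U'\ge(k/40-C_3)/M$ for odd $i$.

Take $C_2=C_3+1$ and $k=80C_2$. Then (4) gives $z(t_i)<0.95$ for even $i$ and $z(t_i)>1.05$ for odd $i$.

The $j$-th point of the pencil is activated exactly when $z<1/a_j$. At least $M/25$ of these thresholds lie in $I$, and each of the corresponding points switches at least $2m-1$ times. Taking $M$ to be the largest even integer with $KM\le n$ completes the proof. ∎

### B.3 Special case: $d=3$

**Proof of Lemma 4.3.** In this proof, $C$ and the implied constants are absolute.

*Step 1: the channel.* Let $h_j=\frac3{10}+(20j+\frac12)/b$ for $1\le j\le b/50-1$. Draw a polygonal line as follows.

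- Go from $(0,\frac12)$ to $(\frac15,\frac12)$, and then down to $(\frac15,h_1)$.
- Run along horizontal *lanes* at the heights $h_1,h_2,\dots$, to the right for odd $j$ and to the left for even $j$. Move up to the next lane at $\zeta_1=\frac7{10}$ and $\zeta_1=\frac3{10}$ alternately.
- Continue the last lane to $\zeta_1=\frac45$, go down to height $\frac12$, and finish at $(1,\frac12)$.

Round each corner, within distance $9/b$, by a scaled copy of one fixed smooth arc, so that the curvature is at most $b/4$. Call the resulting curve $\Gamma$. Its arclength $s$ and the signed distance $\nu$ to it are coordinates on the tube $|\nu|<2/b$.

We divide $\Gamma$ into four kinds of arcs. We choose smooth functions $\phi(s)$ and $\chi(s)\in[0,1]$, with $\phi(0)=0$, that have the following properties. For now $\kappa$ is any number in $(0,1/b]$.

- The two *ends* are the parts with $\zeta_1\le0.12$ or $\zeta_1\ge0.88$. There $\phi'=1$ and $|\chi'|\le C$. Also $\chi=0$ for $\zeta_1\notin(0.11,0.89)$.
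- The *rows* are the segments $[\frac25,\frac35]\times\{h_j\}$ with $j$ odd. On a neighborhood of each row, $\phi'=\kappa$ and $\chi=0$.
- The *ramps* are the segments of length $1/(40b)$ just before and just after each row. There $\kappa\le\phi'\le1/b$ and $|\chi'|\le Cb$.
- The *wires* are the remaining arcs, each of length at least $1/10$. There $\chi=1$. Also $\phi'=1/b$, except within distance $0.06$ of the two ends. On these two pieces we choose $\phi'\in[1/b,20]$ so that the total increase of $\phi$ along $\Gamma$ is exactly one.

The last choice is possible because the ends contribute $0.24$, and the parts with $\phi'\le1/b$ contribute at most $0.01$.

Consider the function that equals
$$-\phi(s)+b\chi(s)\nu^2\tag{7}$$
on the tube and $-\zeta_1$ outside $[\frac1{10},\frac9{10}]^2$. The two formulas agree where both apply. The function and its gradient are bounded on the unit square by an absolute constant. We claim that it is $C$-Lipschitz on its domain, uniformly in $b$ and $\kappa$. There are three cases for a pair of points.

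- They lie in the tube within $1/b$ of each other, or near the same or consecutive segments of the polygonal line, or in the union of the outer region with the tubes of the first and last segments. Then a path of comparable length joins them inside the domain.
- They lie near lanes $j$ and $j'$, where a vertical connector is counted with an adjacent lane, and their distance is at least $1/b$. Then their distance is at least $(1+|j-j'|)/(Cb)$. Their values differ by at most $C(1+|j-j'|)/b$, since $\phi'\le1/b$ along the lanes and $b\chi\nu^2\le4/b$.
- In all other cases their distance is at least $1/20$.

This proves the claim.

A real Lipschitz function on a subset of the plane extends to the plane with the same constant (McShane, 1934). Take such an extension and mollify it. Using a smooth cutoff, keep the original values on $|\nu|\le1/b$ and outside $(\frac1{20},\frac{19}{20})^2$. If the mollification is fine enough, this increases the gradient bound by at most one.

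Call the result $F_1$ on the unit square, and extend $G=F_1+\zeta_1$ periodically. Then $\|\nabla G\|\le C_0$ for an absolute $C_0\geq1$ that does not depend on $\kappa$. Now fix
$$\kappa=\frac1{600C_0b},\qquad \mu=6C_0\kappa=\frac1{100b}.$$

*Step 2: motion outside the rows.* We have $\|\nabla(F_m-F_1)\|\le2C_0\kappa$ and $\|\nabla F_m\|\le3C_0$. Over a ramp, the term $G(b\zeta)$ vanishes, so the first bound improves to $2C_0\kappa^2$. Hence (2) gives $\dot\zeta=-\nabla F_1+\eta$, where $\|\eta\|\le\mu$ everywhere and $\|\eta\|\le\mu\kappa$ over the ramps.

While $|\nu|\le1/b$, formula (7) yields
$$\dot\nu=-2b\chi\nu+\eta_\nu,\qquad g\,\dot s=\frac{\phi'-b\chi'\nu^2}{g}+\eta_s .$$
Here $\eta_\nu,\eta_s$ are the normal and tangential components of $\eta$. The metric factor $g$ lies in $[\frac34,\frac54]$ and equals one on straight parts. For large $b$ we obtain the following.

- On an end, $\dot s\ge\frac12$, and $|\nu|$ grows by at most $\mu$.
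- On a wire, $\frac1{2b}\le\dot s\le40$, so the passage takes a finite time of at least $1/400$. After time $t$ we have $|\nu|\le e^{-2bt}|\nu_{\rm in}|+\mu/(2b)$. A curve that enters with $|\nu|\le0.6/b$ therefore stays in the tube and leaves with $|\nu|\le\mu/b$.
- On a ramp, as long as $|\nu|\le b^{-2}$, we have $\dot s\ge\kappa-Cb^{-2}-\mu\kappa\ge\kappa/2$. The passage takes time at most $1/(20b\kappa)$, and $|\nu|$ grows by at most $\mu/(20b)$.

So the curve reaches the first row with $|\nu|\le2\mu/b=1/(50b^2)$. If it leaves a row with $|\nu|\le1/(2b^2)$, it reaches the next row with $|\nu|\le1/(50b^2)$. After the last row, it reaches $\zeta_1=1$ with $|\nu|\le\mu+\mu/b\le1/(2b)$.

*Step 3: motion along the rows.* We use induction on $m$. For $m=1$, (2) gives $\|\dot\zeta-\kappa e_1\|\le2\kappa^3$ along a row. So $|\nu|$ grows by at most $\kappa^2$ and stays below $1/(2b^2)$. The start of the first row, its end, and the start of the second row form a zigzag of size $1/5$.

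Let $m\ge2$. Each row is the center line of $b/5$ consecutive cells of the grid $b^{-1}\mathbb Z^2$. On a neighborhood of such a cell,
$$F_m(\zeta)=(\kappa/b)\,F_{m-1}(\tilde\zeta)+\text{const},$$
where $\tilde\zeta$ is $b\zeta$ minus an integer vector and maps the cell onto the unit square. In the time variable $b\kappa t$, the curve $\tilde\zeta$ satisfies (2) with $m-1$ in place of $m$. The condition $|\tilde\zeta_2-\frac12|\le\frac1{2b}$ is the condition $|\nu|\le1/(2b^2)$.

By induction, the curve crosses the cells one after another and satisfies this condition at each exit. It makes at least $(b^2/500)^{m-2}$ zigzags of size $b^{1-m}/5$ in each cell. There are $b/100$ rows, and hence $b^2/500$ cells. ∎

**Proof of Theorem 4.2.** Let $d=3$ first. Fix $b$ as in Lemma 4.3 and let $m\to\infty$. Implied constants may depend on $b$ but not on $m$. Put
$$J=2^m,\qquad\delta=J^{-6},\qquad\tau=J^{-20},\qquad K=J^{50},\qquad M=\lceil J^{31}\kappa^{-m}\rceil .$$

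*Step 1: the directions.* Let
$$\Xi=\{4b^l\xi+\xi' :\ 0\le l<m,\ \ \xi,\xi'\in\mathbb Z^2\cap[-J,J]^2\}.$$
Then $|\Xi|=O(mJ^4)$. The unit vectors $p$ with $|\xi^Tp|<J^{-5}\|\xi\|$ for some nonzero $\xi\in\Xi$ cover arcs of total length $O(m/J)$. Choose a unit vector $p$ outside these arcs with $\|p-e_1\|\le J^{-1/2}$.

Let $\mathcal A$ consist of $p$, the vectors $\xi/(\xi^Tp)$ for nonzero $\xi\in\Xi$, and their mirror images in the line $\mathbb Rp$. For large $m$,
$$\alpha^Tp=1,\qquad1\le\|\alpha\|\le J^5,\qquad|\mathcal A|\le J^5,\qquad\Lambda\le J^{16}.$$

*Step 2: the labels.* We pass from a Fourier series to a sum of ridge functions, as in Barron (1993). Introduce the coordinate $\zeta$ by
$$z=p+\delta(\zeta-\zeta^\circ),\qquad\zeta^\circ=(-\tfrac1{40},\tfrac12).$$
Let $Q=[-\frac12,\frac32]^2$. Fix a smooth cutoff $\chi$ that is supported in $(-1,2)^2$ and equals one near $Q$.

On $[-1,2]^2$, both $\alpha^Tz-1$ and its $\zeta$-gradient are $O(1/J)$. So $S$ and each of its $\zeta$-derivatives are $O(J^5)$. Consequently $\rho$, $1/\rho$ and $\Delta/\tau$ are bounded in every $C^r$ norm there, uniformly in $m$. Consider
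$$\chi\cdot\Big(\frac\Delta\tau-\rho F_m\Big)=\chi\cdot\Big(\frac\Delta\tau+\rho\zeta_1\Big)-\chi\rho\sum_{l=0}^{m-1}(\kappa/b)^lG(b^l\zeta).\tag{8}$$
Regard $\chi\cdot(\Delta/\tau+\rho\zeta_1)$ and $\chi\rho$ as functions of period $4$ in each variable. Replace these two functions, and the $1$-periodic function $G$, by their square Fourier partial sums of order $J$. Then (8) becomes a real trigonometric polynomial
$$T(\zeta)=\sum_{\xi\in\Xi}c_\xi\, e^{i\pi\xi^T\zeta/2}.$$
The Fourier coefficients of the three functions decay faster than every power, uniformly in $m$. Also $\sum_l(\kappa/b)^lb^{2l}\le2$. It follows that
$$\sum_\xi|c_\xi|(1+\|\xi\|)^2=O(1),$$
and that $T$ differs from (8) by $O(J^{-r})$ in $C^1(Q)$ for every fixed $r$. Taking $r$ large in terms of $b$, this error is $o(\kappa^m)$.

The terms $\pm\xi$ of $\tau T$ together form a sinusoid in the variable $\alpha^Tz$, where $\alpha=\xi/(\xi^Tp)$. Its frequency is $O(\|\xi\|/\delta)$. Assign the constant term to $\alpha=p$. For each $\alpha$, add up its terms and multiply by a fixed smooth cutoff that is supported in $(\frac12,2)$ and equals one on $[\frac34,\frac54]$. This gives functions $D_\alpha$ of one variable with $|D_\alpha''|=O(\tau/\delta^2)=o(1)$. Their sum $D(z)=\sum_\alpha D_\alpha(\alpha^Tz)$ equals $\tau T(\zeta)$ on $Q$, and everywhere
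$$\|\nabla D\|=O(J^5\tau/\delta)=O(J^{-9}).$$

Let $\psi$ be the profile with $\psi''=\frac1{200}\mathbf 1_{[1/2,1]}$. Take $f_p=D_p-\psi$, and $f_\alpha=D_\alpha$ for $\alpha\neq p$. Then
$$W=V-D,\qquad\text{where}\quad V(z)=\tfrac13\sum_\alpha[1-2\alpha^Tz]_+^2+\psi(p^Tz).$$
As functions of $\zeta$, we have in $C^1(Q)$
$$\frac U\tau=F_m+\frac{\psi(p^Tz)}{\tau\rho}+o(\kappa^m).\tag{9}$$

*Step 3: the inputs.* Let $\bar e=(1,1,1)/\sqrt3$, and let $\Pi$ be a linear isometry from $\mathbb R^2$ onto $\bar e^\perp$. For a small $\varepsilon>0$, chosen after $m$, write
$$w=\beta\bar e+\varepsilon^{-1}\Pi u .$$
The anchors then have input $\bar e$, and the pencils have inputs $\bar e-\varepsilon a_j\Pi\alpha$. For small $\varepsilon$, assumptions A1–A4 hold with $R=4$. A small positive initialization has $\beta\in(0,1]$ and $\|u\|\le\varepsilon$. After a constant rescaling of time, the flow is
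$$\varepsilon^2\dot\beta=-\partial_\beta\hat\ell,\qquad\dot u=-\nabla_u\hat\ell .$$

We apply Lemma A.1(1) for $\|u\|\le2$. On $[\frac12,2]$, the function $\beta\mapsto\partial_\beta\ell$ increases at rate at least $K/2$. It has a unique zero $\beta_*(u)$. This zero satisfies $|\beta_*-1|\le\Lambda/K$ and is $(2\Lambda/K)$-Lipschitz in $u$.

Whenever $\beta\in(0,2]$ and $|\beta-\beta_*(u)|\ge1/M$, the derivative $\partial_\beta\hat\ell$ has the sign of $\beta-\beta_*(u)$ and magnitude at least $1/M$. So $\beta$ moves toward $\beta_*(u)$ at speed at least $1/(M\varepsilon^2)$, while $\|\dot u\|\le\Lambda$. For small enough $\varepsilon$, there is therefore a time at which $\|u\|\le J^{-9}$ and after which
$$|\beta-\beta_*(u)|\le1/M,\qquad\dot u=-\nabla_u\ell(\beta_*(u),u)+O(\Lambda/M),\tag{10}$$
for as long as $\|u\|\le2$. Restart the clock at that time. From now on put $z=u/\beta_*(u)$. Then $\|z-u\|=O(\Lambda/K)$, and increments of $z$ and $u$ agree up to a relative error $O(\Lambda/K)$.

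*Step 4: reaching the maze.* By (10) and Lemma A.1(2),
$$\dot u=-\nabla V(u)+\nabla D(u)+O(\Lambda^2/K+\Lambda/M)=-\nabla V(u)+O(J^{-9}).$$
The function $V$ is convex and symmetric in the line $\mathbb Rp$. Its exact gradient flow from the origin is thus $s(t)p$, where $0\le s\le1$ and $\dot s\ge-\psi'(s)\ge(1-s)/400$. Since $\nabla V$ is monotone,
$$\|u(t)-s(t)p\|=O\big((1+t)J^{-9}\big).$$
At $t=3200\log J$ we obtain $\|z-p\|=O(J^{-8})$, that is, $\zeta=\zeta^\circ+o(1)$.

While $\zeta\in Q$, identity (3) at $\beta=\beta_*(u)$, together with (10), gives
$$\dot z=-(\mathrm{Id}+o(1))\nabla_zU+O(\Lambda/M).$$
Use $\tau t/\delta^2$ as the new time, and note that $\Lambda\delta/(M\tau)\le\kappa^m/J$. Near $1$ we have $\psi\le|\psi'|$, and on $Q$ we have $\rho=1+o(1)$ and $\nabla_z\rho=o(1)$. So (9) gives
$$\dot\zeta=-(\mathrm{Id}+o(1))\nabla F_m(\zeta)+\omega\,(e_1+o(1))+o(\kappa^m),\qquad\omega=\frac\delta\tau\,|\psi'(p^Tz)|\ge0 .\tag{11}$$

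In the strip $|\zeta_1|\le1/20$ we have $\|\nabla F_m+e_1\|\le2C_0\kappa=1/(300b)$. There (11) shows that $\dot\zeta/(1+\omega)$ lies within $1/(200b)$ of $e_1$. Hence the curve reaches $\zeta_1=0$ with $|\zeta_2-\frac12|\le\frac1{2b}$.

On a neighborhood of the unit square, $p^T(\zeta-\zeta^\circ)>0$, so $\omega=0$. For large $m$, (11) therefore implies (2). By Lemma 4.3, the curve makes at least $(b^2/500)^{m-1}$ disjoint zigzags of size $h=b^{1-m}/5$.

*Step 5: counting.* In each zigzag, $p^Tz$ rises and then falls by at least $\delta h/2$. By (10), $p^Tu/\beta$ differs from $p^Tz$ by $O(1/M)=o(\delta h)$. The $j$-th point of the pencil of $p$ is activated exactly when $p^Tu/\beta<1/a_j$. Near $1$, these thresholds are spaced $O(1/M)$ apart. So every zigzag contains a deactivation and a reactivation.

Since $u=e_1+o(1)$, the quantity $\|u\|^2$ also rises and then falls by at least $\delta h$ in every zigzag. We have $\|w\|^2=\beta^2+\|u\|^2/\varepsilon^2$ with $0<\beta\le2$. For small $\varepsilon$, every zigzag is therefore a peak of the norm.

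The number of data is
$$M(|\mathcal A|+K/2)\le KM\le(C_4b)^m,\qquad C_4=2^{82}\cdot600\,C_0,$$
and $C_4$ does not depend on $b$. Given $n$, take the largest $m$ with $(C_4b)^m\le n$. The number of zigzags is then at least $(b^2/500)^{-2}\,n^{\theta(b)}$, where
$$\theta(b)=\frac{\log(b^2/500)}{\log(C_4b)}\longrightarrow2\qquad(b\to\infty).$$
Choosing $b$ with $\theta(b)>\theta$ proves the theorem for $d=3$.

For $d>3$, apply this construction with $n-d+3$ in place of $n$, and add the remaining $d-3$ standard basis vectors with label $1$. Their coordinates evolve independently and stay in $(0,1]$. They do not affect the switches counted above, and for small $\varepsilon$ they do not affect the peaks. ∎
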